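# On the Hölder form of the implicit programming hypothesis: a sharp threshold for conic equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We examine how far the Lipschitz continuity required in the implicit programming hypothesis can be relaxed to Hölder continuity. The equilibria are variational inequalities over products of polyhedra, second-order cones and semidefinite cones. Their operator has a locally Lipschitz Jacobian, and its partial Jacobian in the control is surjective. We prove that a single-valued localization with Hölder exponent above $r/(r+1)$ forces strong regularity. Here $r$ is a degeneracy order, equal to $1$ for polyhedra, at most $2$ for second-order cones and at most $k$ for matrices of order $k$. For every $r$ we construct a monotone quadratic semidefinite complementarity problem whose exponent is exactly $r/(r+1)$. At this exponent, both the simplified calmness condition and the exact penalization of state constraints break down. For $r=1$ the optimality conditions fail as well.

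**Keywords:** mathematical program with equilibrium constraints, implicit programming, Hölder localization, strong regularity, semidefinite complementarity, exact penalization.

## 1. Introduction

This paper deals with mathematical programs with equilibrium constraints (MPECs) of the form

$$
\begin{aligned}
&\text{minimize } f(x,y)\\
&\text{subject to } y\in S(x),\quad x\in\omega,\quad y\in\Xi .
\end{aligned}\tag{1}
$$

The objective $f$ is locally Lipschitz, the sets $\omega\subset\mathbb R^n$ and $\Xi\subset\mathbb R^m$ are closed, and

$$S(x):=\{y\mid 0\in F(x,y)+N_\Gamma(y)\},\tag{2}$$

with $F$ continuously differentiable and $\Gamma$ closed and convex.

Let $0<\alpha\le1$. We say that $S$ has an *$\alpha$-Hölder localization* $s$ around $(\hat x,\hat y)\in\operatorname{Gph}S$ if there are neighborhoods $\mathcal P$ of $\hat x$ and $\mathcal Q$ of $\hat y$, and a constant $\ell$, such that

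$$S(x)\cap\mathcal Q=\{s(x)\},\qquad \|s(x)-s(x')\|\le \ell\|x-x'\|^\alpha\quad\text{for all }x,x'\in\mathcal P .$$

The case $\alpha=1$ is the *implicit programming hypothesis* (ImP-hypothesis) of Luo, Pang and Ralph (1996). Put $\theta(x):=f(x,s(x))$ and

$$
\begin{aligned}
M(p_1,p_2)&:=\{(x,y)\in\operatorname{Gph}S\mid x-p_1\in\omega,\ y-p_2\in\Xi\},\\
\widetilde M(q)&:=\{x\in\omega\mid s(x)-q\in\Xi\}.
\end{aligned}
$$

Outrata and Červinka (2009) obtained the following statements at a local solution $(\hat x,\hat y)$ of (1) under the ImP-hypothesis.

**(A)** $M$ is calm at $(0,0,\hat x,\hat y)$ if and only if $\widetilde M$ is calm at $(0,\hat x)$.

**(B)** If $\widetilde M$ is calm at $(0,\hat x)$, then $\hat x$ is a local minimizer of $\theta+R\,d_\Xi\circ s$ on $\omega$ for all large $R$.

**(C)** If $\widetilde M$ is calm at $(0,\hat x)$, then there are $(\xi,\gamma)\in\partial f(\hat x,\hat y)$ and $\eta\in N_\Xi(\hat y)$ with

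$$0\in\xi+D^*S(\hat x,\hat y)(\gamma+\eta)+N_\omega(\hat x).\tag{3}$$

The same holds with the middle term replaced by $D^*S(\hat x,\hat y)(\gamma)+D^*S(\hat x,\hat y)(\eta)$.

In their Remark 1 they proposed to study Hölder localizations in place of Lipschitz ones. Our aim is to find the exponents for which these statements survive.

We work mostly under the following assumptions.

**(H1)** $\Gamma$ is a finite product of convex polyhedra, second-order cones and cones of positive semidefinite matrices.

**(H2)** $\nabla F$ is locally Lipschitz and $\nabla_xF(\hat x,\hat y)$ is surjective.

The surjectivity is the ample parameterization condition of Dontchev and Rockafellar (2001). It holds whenever the parameters include canonical perturbations.

Let $\hat z:=\hat y-F(\hat x,\hat y)$, with components $\hat z_i$ corresponding to the factors $\Gamma_i$ of $\Gamma$. We define the *degeneracy order* by $r:=\max_i r_i$, where

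$$
r_i:=\begin{cases}
\max\{1,\dim\ker\hat z_i\}&\text{if $\Gamma_i$ is a semidefinite cone},\\
2&\text{if $\Gamma_i$ is a second-order cone and }\hat z_i=0,\\
1&\text{otherwise.}
\end{cases}
$$

The main result is that, **under (H1) and (H2), each of (A) and (B) holds for all problems of degeneracy order $r$ with an $\alpha$-Hölder localization if and only if $\alpha>r/(r+1)$.** Above this threshold the localization is automatically Lipschitz, so (C) holds too. For $r=1$ the threshold is also sharp for (C). For $r\ge2$ we do not decide whether (C) holds when $1/2<\alpha\le r/(r+1)$.

Several earlier results are related. For equations, the threshold $1/2$ is an elementary consequence of Taylor's formula. Dontchev and Rockafellar (1996) derived strong regularity from the Aubin property for polyhedral $\Gamma$, and Ma and Sun (2025) did so for $C^2$-cone reducible sets. Those theorems relax single-valuedness and keep the linear rate, whereas we keep single-valuedness and relax the rate. Pang, Sun and Sun (2003) characterized strong regularity of semidefinite and second-order cone complementarity problems through limiting Jacobians.

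It follows from Gowda and Song (2000) and Balaji et al. (2005) that a uniquely solvable semidefinite linear complementarity problem need not have a Lipschitz solution map. The question here is how close to Lipschitz such behavior can be. This is opposite to the question behind the error bounds of Sturm (2000), whose worst exponents tend to $0$ as the matrix order grows. Our exponents tend to $1$.

Sufficient conditions for Hölder stability are given by Gfrerer and Klatte (2016), and programs with non-Lipschitz objectives are treated by Guo and Ye (2018). The recent version of the ImP approach in Gfrerer, Kočvara and Outrata (2024) uses assumptions under which the solution map is again locally Lipschitz.

Section 2 treats exponents above the threshold. Section 3 contains the construction attaining it, which is the main part of the paper. Section 4 derives the consequences for (A), (B) and (C).

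Our notation is standard. $\mathbb B$ is the closed unit ball, $d_\Omega$ is the distance to $\Omega$, and $t^+:=\max\{t,0\}$. The symbols $N$, $\partial$ and $D^*$ denote the limiting normal cone, subdifferential and coderivative. The space $\mathbb S^k$ of symmetric matrices of order $k$ carries the Frobenius inner product, and $\mathbb S^k_+$ is the semidefinite cone. A multifunction $T$ is *calm of order $\beta$* at $(0,\bar u)$ if $d_{T(0)}(u)\le C\|p\|^\beta$ for some $C$ and all $(p,u)\in\operatorname{Gph}T$ near $(0,\bar u)$. *Calm* means calm of order $1$.

The *strong regularity condition* (SRC) requires that

$$p\mapsto\{y\mid p\in F(\hat x,\hat y)+\nabla_yF(\hat x,\hat y)(y-\hat y)+N_\Gamma(y)\}$$

have a single-valued Lipschitz localization around $(0,\hat y)$. It implies the ImP-hypothesis (Robinson, 1980).

Finally, $\Pi$ is the metric projection onto $\Gamma$. As in the normal map approach of Robinson (1992), we use that $v\in N_\Gamma(y)$ if and only if $y=\Pi(z)$ for $z=y+v$.

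## 2. Analysis of exponents above the threshold

We first recall two formulas for the projection onto $\mathbb S^k_+$. They are cases of the Daleckii–Krein formulas, see Horn and Johnson (1991), Section 6.6.

Let $Z$ be nonsingular, with eigenvalues $\lambda_i$. Then $\Pi$ is smooth near $Z$. With entries taken in an orthonormal eigenbasis of $Z$,

$$(\nabla\Pi(Z)E)_{ij}=\Omega_{ij}E_{ij},\qquad \Omega_{ij}:=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|},\tag{4}$$

and

$$(\nabla^2\Pi(Z)[E,E])_{ij}=2\sum_l[\lambda_i,\lambda_l,\lambda_j]\,E_{il}E_{lj}.$$

Here $[a,b,c]$ is the second divided difference of $t\mapsto t^+$. It vanishes if the three arguments have the same sign. If $a$ has the sign opposite to that of $b$ and $c$, it equals $|a|/((|a|+|b|)(|a|+|c|))$. Hence

$$\|\nabla^2\Pi(Z)\|\le C_k/\operatorname{gap}(Z),\tag{5}$$

where $\operatorname{gap}(Z)$ is the distance between the positive and negative parts of the spectrum, and is $+\infty$ for definite $Z$.

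The next lemma says that every limiting Jacobian of $\Pi$ is nearly attained on a ball that is not too small.

**LEMMA 1** *Under (H1) there is a set $\Sigma$, the zero set of a nonzero polynomial, such that $\Pi$ is smooth outside $\Sigma$ and the following holds. Let $J=\lim\nabla\Pi(z^\nu)$, where $z^\nu\notin\Sigma$ and $z^\nu\to\hat z$. Then there is $C>0$ such that, for every small $\varepsilon>0$, the set $(\hat z+C\varepsilon\mathbb B)\setminus\Sigma$ contains a ball of radius $\varepsilon^r/C$ on which $\|\nabla\Pi-J\|\le C\varepsilon$.*

*Proof.* The projection acts factor by factor, and a product of balls contains a ball with the smallest of their radii. So it suffices to treat one factor. We pass to subsequences as needed.

*Polyhedra.* Choose for $\Sigma$ a finite union of hyperplanes such that $\Pi$ is affine on each component of the complement. One component contains all $z^\nu$, and there $\nabla\Pi=J$. It is open and convex and has $\hat z$ in its closure. Contracting a fixed ball in it towards $\hat z$ gives the claim with exponent $1$.

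*Second-order cones.* Write $z=(t,w)$ and let $\Sigma=\{t^2=\|w\|^2\}$. On the regions $t>\|w\|$, $t<-\|w\|$ and $|t|<\|w\|$, the projection equals, respectively,

$$z,\qquad 0,\qquad \tfrac12(t+\|w\|)\,(1,w/\|w\|).$$

Each expression is smooth near every nonzero point of the closure of its region, and the boundaries are smooth away from the origin. If $\hat z\ne0$, this gives the claim with exponent $1$.

If $\hat z=0$, apply the previous case at $\lim z^\nu/\|z^\nu\|$ and multiply the resulting ball by $\varepsilon$. Since $\nabla\Pi$ is homogeneous of degree zero, we obtain exponent $2$.

*Semidefinite cones.* Let $\Sigma=\{\det Z=0\}\subset\mathbb S^k$. The claim is clear for nonsingular $\hat z$, so let $\dim\ker\hat z=r$ and put $a:=k-r$. Write

$$z^\nu=P^\nu\operatorname{diag}(\lambda^\nu)(P^\nu)^\top,\qquad |\lambda_1^\nu|\ge\dots\ge|\lambda_k^\nu|>0,$$

with $P^\nu$ orthogonal. We may assume that $P^\nu\to P$, that $\lambda^\nu\to\lambda$, that the signs $\sigma_i$ of $\lambda^\nu_i$ are constant, and that $|\lambda^\nu_{i+1}/\lambda^\nu_i|\to\rho_i\in[0,1]$. Define

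$$\mu_i:=|\lambda_i|\ \ (i\le a),\qquad \mu_{a+1}:=\varepsilon,\qquad \mu_{i+1}:=\max\{\rho_i,\varepsilon\}\,\mu_i\ \ (a<i<k),$$

and $Z_\varepsilon:=P\operatorname{diag}(\sigma_i\mu_i)P^\top$. Then $Z_\varepsilon=\hat z+O(\varepsilon)$, and $\mu_{i+1}/\mu_i=\rho_i+O(\varepsilon)$ for all $i<k$.

For fixed signs, the coefficients in (4) are Lipschitz functions of the ratios of consecutive moduli on $[0,1]^{k-1}$. Therefore $\nabla\Pi(Z_\varepsilon)=J+O(\varepsilon)$.

For small $\varepsilon$, all $\mu_i$ are at least $\varepsilon^r$. Those with $i<k$ are at least $c\,\varepsilon^{r-1}$, where $c>0$ does not depend on $\varepsilon$. By Weyl's inequality, on the ball of radius $\varepsilon^r/2$ around $Z_\varepsilon$ every eigenvalue keeps its sign and at least half of its modulus. Of two eigenvalues with opposite signs, at least one has index less than $k$. So the gap on this ball is at least $c\,\varepsilon^{r-1}/2$, and by (5) the Jacobian $\nabla\Pi$ varies there by $O(\varepsilon)$. ∎

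**THEOREM 1** *Let (H1) and (H2) hold at $(\hat x,\hat y)\in\operatorname{Gph}S$, and let $r$ be the degeneracy order. Then the following are equivalent.*

(i) *$S$ has an $\alpha$-Hölder localization around $(\hat x,\hat y)$ for some $\alpha>r/(r+1)$.*

(ii) *SRC holds at $(\hat x,\hat y)$.*

(iii) *$S$ has a Lipschitz localization around $(\hat x,\hat y)$.*

*Proof.* Only (i) ⇒ (ii) needs a proof. After fixing $n-m$ suitable components of $x$, we may assume that $B:=\nabla_xF(\hat x,\hat y)$ is square and nonsingular. This preserves (i) and does not affect (ii).

Near $(\hat x,\hat y,-F(\hat x,\hat y))$, the equation $F(x,y)+v=0$ is then equivalent to $x=\varphi(y,v)$, where $\nabla\varphi$ is Lipschitz. The maps

$$\Phi(z):=\varphi(\Pi(z),z-\Pi(z)),\qquad \Psi(x):=s(x)-F(x,s(x))$$

are inverse to each other near $\hat z$ and $\hat x$. The first is Lipschitz and the second is $\alpha$-Hölder. Thus, near $\hat z$,

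$$\|z-z'\|\le \ell'\,\|\Phi(z)-\Phi(z')\|^\alpha .\tag{6}$$

*Step 1.* There is $c>0$ such that $\|\nabla\Phi(z)\zeta\|\ge c\|\zeta\|$ for all $\zeta$ and all $z\notin\Sigma$ near $\hat z$.

Otherwise there are a limit $J$ as in Lemma 1 and a unit vector $\zeta$ with

$$\big(\nabla_y\varphi\,J+\nabla_v\varphi\,(I-J)\big)\zeta=0,$$

where the derivatives of $\varphi$ are taken at the reference point. Since $\nabla\varphi$ is Lipschitz, $\nabla\Phi(\cdot)\zeta=O(\varepsilon)$ on the ball provided by Lemma 1. Apply (6) to the endpoints of its radius in direction $\zeta$. We get $\varepsilon^r=O(\varepsilon^{\alpha(r+1)})$ as $\varepsilon\downarrow0$, which contradicts $\alpha>r/(r+1)$.

*Step 2.* $\Psi$ is Lipschitz near $\hat x$.

Take a closed ball $\mathcal V$ around $\hat z$ on which Step 1 applies, and an open ball $\mathcal U$ around $\hat x$ with $\Psi(\mathcal U)\subset\operatorname{int}\mathcal V$. The set $\Sigma\cap\mathcal V$ has finite $(m-1)$-dimensional Hausdorff measure, and so does its Lipschitz image $\Sigma':=\Phi(\Sigma\cap\mathcal V)$. By the inverse function theorem, $\Psi$ is continuously differentiable on $\mathcal U\setminus\Sigma'$, with $\|\nabla\Psi\|\le1/c$.

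For each direction, almost every line with that direction meets $\Sigma'$ in a finite set (Federer, 1969, 2.10.25). On the intersection of such a line with $\mathcal U$, the continuous map $\Psi$ is Lipschitz with constant $1/c$. By continuity, the same is true for all lines.

*Step 3.* The normal map of the linearized problem is

$$\Phi_0(z):=F(\hat x,\hat y)+\nabla_yF(\hat x,\hat y)(\Pi(z)-\hat y)+z-\Pi(z).$$

At the reference point, $\nabla_y\varphi=-B^{-1}\nabla_yF$ and $\nabla_v\varphi=-B^{-1}$. Hence $\Phi_0+B(\Phi-\hat x)$ vanishes at $\hat z$, and its Lipschitz constant on $\hat z+\varepsilon\mathbb B$ tends to zero with $\varepsilon$.

By Step 2 and the contraction principle, $\Phi_0$ has a Lipschitz local inverse around $0=\Phi_0(\hat z)$. Its composition with $\Pi$ is the localization required in SRC. ∎

Step 2 is a variant of known inverse function arguments for semismooth maps, compare Pang, Sun and Sun (2003) and Gfrerer, Kočvara and Outrata (2024), Section 2.5. The threshold comes from Lemma 1.

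**REMARK 1** *Neither part of (H2) can be omitted. For odd $k$, the data $F(x,y)=y^{k+1}-x^k$ and $\Gamma=\mathbb R_+$ give $S(x)=(x^+)^{k/(k+1)}$. So surjectivity is needed even for polynomial $F$. Example 1 below shows that continuity of $\nabla F$ is not enough.*

## 3. An equilibrium with the threshold exponent

Fix $r\ge1$ and let $e_1,\dots,e_r$ be the coordinate vectors of $\mathbb R^r$. Put

$$T_i:=e_ie_{i+1}^\top+e_{i+1}e_i^\top\quad(i<r),\qquad T_r:=e_re_r^\top,$$

$$H:=\frac1{\sqrt r}\sum_{i\text{ odd}}T_i,\qquad G:=\frac1{\sqrt r}\sum_{i\text{ even}}T_i .$$

Up to scaling and the order of the basis, this is a single block from the classical canonical form of symmetric matrix pairs, see Lancaster and Rodman (2005). We need three of its properties.

**(P1)** $\|H\|=1$, $\|G\|<1$ and $\langle H,G\rangle=0$.

**(P2)** Consider the principal submatrices with indices $i,\dots,r$. For odd $i$, that of $H$ is nonsingular and that of $G$ has kernel $\mathbb Re_i$. For even $i$, the roles are reversed.

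**(P3)** $H-G$ is nonsingular.

For (P1) and (P2), note that the $T_i$ have disjoint supports and that $T_i+T_{i+2}+\cdots$ is a permutation matrix on the indices $i,\dots,r$. Property (P3) is trivial for $r=1$. For $r\ge2$, the system $(H-G)v=0$ reads $v_2=0$, $v_{i+1}=v_{i-1}$ for $1<i<r$, and $v_r=v_{r-1}$. It has only the zero solution.

Define $Q:=Q_1+Q_2$ on $\mathbb S^r$ by

$$
\begin{aligned}
Q_1(Y)&:=Y-\langle H,Y\rangle H+\langle H,Y\rangle G-\langle G,Y\rangle H,\\
Q_2(Y)&:=2(\operatorname{tr}Y)\,Y-\|Y\|^2I,
\end{aligned}
$$

and let

$$S_r(X):=\{Y\mid 0\in Q(Y)-X+N_{\mathbb S^r_+}(Y)\}.\tag{7}$$

Assumptions (H1) and (H2) hold, and the degeneracy order at $(0,0)$ is $r$. In this section $\Pi$ is the projection onto $\mathbb S_+^r$, and all constants depend only on $r$.

**THEOREM 2** *The map $Q$ is strictly monotone on $\mathbb S^r_+$, and $S_r$ is single-valued on $\mathbb S^r$. There is $C$ such that*

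$$\|S_r(X)-S_r(X')\|\le C\big(\|X-X'\|^{r/(r+1)}+\|X-X'\|\big)\quad\text{for all }X,X'.\tag{8}$$

*On no neighborhood of $0$ is $S_r$ Hölder continuous with an exponent larger than $r/(r+1)$.*

The only direction in which $Q_1$ fails to be strictly monotone is $H$, and $Q_1(H)=G$. A large response to a small change of $X$ therefore requires the solution to move along $H$ while its slack moves along $G$. The next lemma shows that this forces the eigenvalues onto $r$ separate scales.

**LEMMA 2** *There is $\delta>0$ with the following property. Let $Z\in\mathbb S^r$ have eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_r|>0$ and corresponding orthonormal eigenvectors $p_1,\dots,p_r$. For $\zeta\in\mathbb S^r$, put*

$$U:=\nabla\Pi(Z)\zeta,\qquad V:=U-\zeta,\qquad \kappa:=-\langle U,V\rangle .$$

*Then $\kappa\ge0$. If $\|U-H\|\le\delta$ and $\|V-G\|\le\delta$, then*

$$(-1)^{i-1}\lambda_i>0\ \ (i\le r),\qquad |\lambda_{i+1}|\le4r\kappa\,|\lambda_i|\ \ (i<r),\qquad |p_r^\top\zeta p_r|\ge\frac1{2\sqrt r}.$$

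*Proof.* Take entries in the basis $(p_i)$. By (4), $U_{ij}=\Omega_{ij}\zeta_{ij}$ and $V_{ij}=-(1-\Omega_{ij})\zeta_{ij}$, so that

$$\kappa=\sum_{i,j}|U_{ij}V_{ij}|\ge0 .$$

Let $i\le j$. Then $\Omega_{ij}\ge1/2$ if $\lambda_i>0$, and $\Omega_{ij}\le1/2$ if $\lambda_i<0$. Consequently,

$$V_{ij}^2\le\kappa\ \text{ if }\lambda_i>0,\qquad U_{ij}^2\le\kappa\ \text{ if }\lambda_i<0.\tag{9}$$

Consider any sequence of such data with $U\to H$ and $V\to G$. By (P1), $\kappa\to0$. Pass to a subsequence along which the signs of the eigenvalues are constant and $p_i\to\bar p_i$. By (9), a positive $i$th sign implies $\bar p_i^\top G\bar p_j=0$ for all $j\ge i$. A negative sign implies the same relations for $H$.

We claim that $\bar p_i=\pm e_i$ and that the $i$th sign is $(-1)^{i-1}$. Suppose this is known for all smaller indices. Then $\bar p_i,\dots,\bar p_r$ span the same space as $e_i,\dots,e_r$. So $\bar p_i$ lies in the kernel of the corresponding submatrix of $G$ or of $H$, according to the sign. Now (P2) gives the claim for $i$.

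It follows that, for small $\delta$, the signs alternate as asserted and each $p_i$ is as close to $\pm e_i$ as we wish. In particular, we can choose $\delta$ so that

$$|U_{i,i+1}|\ \ (i<r\text{ odd}),\qquad |V_{i,i+1}|\ \ (i<r\text{ even}),\qquad |\zeta_{rr}|$$

are all at least $1/(2\sqrt r)$.

For odd $i$, (4) gives $|V_{i,i+1}|=|U_{i,i+1}|\,|\lambda_{i+1}/\lambda_i|$. For even $i$, the same identity holds with $U$ and $V$ interchanged. In both cases

$$\kappa\ge|U_{i,i+1}V_{i,i+1}|\ge\frac1{4r}\Big|\frac{\lambda_{i+1}}{\lambda_i}\Big|. \qquad ∎$$

*Proof of Theorem 2.* *Step 1: unique solvability.* Let $Y,Y'\in\mathbb S^r_+$, $\Delta:=Y-Y'$ and $\bar Y:=(Y+Y')/2$. Since $Q_2$ is quadratic,

$$Q_2(Y)-Q_2(Y')=2(\operatorname{tr}\bar Y)\Delta+2(\operatorname{tr}\Delta)\bar Y-2\langle\bar Y,\Delta\rangle I.\tag{10}$$

The last two terms cancel in the inner product with $\Delta$. Hence

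$$\langle Q(Y)-Q(Y'),\Delta\rangle=\|\Delta-\langle H,\Delta\rangle H\|^2+\operatorname{tr}(Y+Y')\,\|\Delta\|^2\ \ge\ \|\Delta\|^3.\tag{11}$$

Thus $Q$ is continuous, strictly monotone and coercive on $\mathbb S^r_+$. So (7) has exactly one solution for each $X$.

*Step 2: the shape of a large response.* Let $Y=S_r(X)$ and $Y'=S_r(X')$ be distinct, and put

$$\tau:=\|Y-Y'\|,\qquad \varepsilon:=\|X-X'\|/\tau .$$

To prove (8), it suffices to find $\varepsilon_0>0$ and $C$ such that

$$\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad\tau\le C\varepsilon^r.\tag{12}$$

Indeed, the conclusion of (12) says $\tau^{r+1}\le C\|X-X'\|^r$, while $\varepsilon>\varepsilon_0$ gives $\tau<\|X-X'\|/\varepsilon_0$.

The slacks $W:=Q(Y)-X$ and $W':=Q(Y')-X'$ are positive semidefinite and orthogonal to $Y$ and $Y'$, respectively. Set

$$\bar U:=(Y-Y')/\tau,\qquad \bar V:=(W-W')/\tau .$$

Then $-\langle\bar U,\bar V\rangle=(\langle Y,W'\rangle+\langle Y',W\rangle)/\tau^2\ge0$. By (11),

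$$\|\bar U-\langle H,\bar U\rangle H\|^2+\operatorname{tr}(Y+Y')-\langle\bar U,\bar V\rangle=\frac{\langle X-X',Y-Y'\rangle}{\tau^2}\le\varepsilon.\tag{13}$$

Each of the three nonnegative terms on the left is therefore at most $\varepsilon$.

Interchanging the two solutions if necessary, we may assume $\langle H,\bar U\rangle\ge0$. Since $\|\bar U\|=1$, we obtain $\bar U=H+O(\sqrt\varepsilon)$. From (10) and $\operatorname{tr}(Y+Y')\le\varepsilon$ we then get

$$\bar V=Q_1(\bar U)+O(\varepsilon)=G+O(\sqrt\varepsilon).$$

*Step 3: passage to derivatives.* For $t\in[0,1]$, let

$$Z(t):=(1-t)(Y'-W')+t\,(Y-W).$$

Then $\Pi(Z(0))=Y'$, $\Pi(Z(1))=Y$ and $\dot Z=\tau\zeta$, where $\zeta:=\bar U-\bar V$.

By (P3), $\zeta$ is nonsingular for small $\varepsilon$. Hence, for every real $\mu$,

$$t\mapsto\det(Z(t)-\mu I)\ \text{ is a polynomial of degree exactly }r.\tag{14}$$

In particular, $U(t):=\nabla\Pi(Z(t))\zeta$ and $V(t):=U(t)-\zeta$ are defined for all but finitely many $t$, and $\int_0^1U(t)\,dt=\bar U$.

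Put $\kappa(t):=-\langle U(t),V(t)\rangle\ge0$. Integrating the identity $\kappa=\langle U,\zeta\rangle-\|U\|^2$ and using (13), we find

$$\int_0^1\big(\kappa(t)+\|U(t)-\bar U\|^2\big)\,dt=-\langle\bar U,\bar V\rangle\le\varepsilon .$$

So there is a set $\mathcal T\subset[0,1]$ of measure at least $1/2$ on which $Z(t)$ is nonsingular and the integrand is at most $2\varepsilon$. For $t\in\mathcal T$ we have

$$\kappa(t)\le2\varepsilon,\qquad U(t)=H+O(\sqrt\varepsilon),\qquad V(t)=G+O(\sqrt\varepsilon).$$

If $\varepsilon_0$ is small, Lemma 2 applies at every $t\in\mathcal T$.

*Step 4: the eigenvalue of least modulus.* Let $t\in\mathcal T$. The matrix $(1-t)Y'+tY-Z(t)$ is positive semidefinite, so $0<\lambda_1(t)\le\operatorname{tr}(Y+Y')\le\varepsilon$. Lemma 2 now yields

$$|\lambda_r(t)|\le(8r)^{r-1}\varepsilon^r=:b .$$

If $8r\varepsilon_0<1$, this eigenvalue is simple. Its derivative is $\tau\,p_r^\top\zeta p_r$, which has modulus at least $\tau/(2\sqrt r)$.

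The sign pattern is the same for all $t\in\mathcal T$. Therefore $\lambda_r(t)$ occupies a fixed position when the eigenvalues are listed in increasing order. Let $\psi(t)$ be the eigenvalue in that position, for all $t\in[0,1]$. The function $\psi$ is Lipschitz, and by (14) it takes each value at most $r$ times. The area formula gives

$$\frac{\tau}{4\sqrt r}\le\int_{\mathcal T}|\psi'(t)|\,dt=\int_{-b}^{b}\#\{t\in\mathcal T\mid\psi(t)=\mu\}\,d\mu\le2rb .$$

This proves (12), and with it (8).

*Step 5: the exponent cannot be increased.* Let $\Phi(Z):=Q(\Pi(Z))+Z-\Pi(Z)$, so that $S_r(\Phi(Z))=\Pi(Z)$. Define the polynomial matrices

$$D(t):=\operatorname{diag}\big(t,-t^2,t^3,\dots,(-1)^{r-1}t^r\big),\qquad D_+(t):=\operatorname{diag}(t,0,t^3,0,\dots).$$

For $t\ge0$ we have $\Pi(D(t))=D_+(t)$. For small $t>0$, put

$$Z_t:=D(t)+\tfrac14t^r(H-G).$$

Formula (4) gives $\nabla\Pi(D(t))(H-G)=H+O(t)$. On the segment from $D(t)$ to $Z_t$, every eigenvalue keeps its sign and at least half of its modulus. The gap there is thus at least $t^{r-1}/2$. By (5) and Taylor's formula,

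$$\Pi(Z_t)-D_+(t)=\tfrac14t^rH+O(t^{r+1}).\tag{15}$$

Using $Q_1(H)=G$ and (10), we obtain

$$X_t:=\Phi(Z_t)-\Phi(D(t))=\tfrac14t^r\big(G+(H-G)-H\big)+O(t^{r+1})=O(t^{r+1}).\tag{16}$$

By (15) and (16), any Hölder exponent $\alpha$ of $S_r$ near $0$ satisfies $\alpha(r+1)\le r$. ∎

The cone $\mathbb S^1_+$ is a half-line, and $\mathbb S^2_+$ is isometric to the second-order cone in $\mathbb R^3$. So Theorem 2 also shows that the threshold $1/2$ for polyhedra and the threshold $2/3$ for second-order cones are attained.

## 4. Calmness, exact penalization and optimality conditions

We first record what remains of (A) and (B) for an arbitrary exponent. Assumptions (H1) and (H2) are not needed here. Part (a) is the usual argument for fractional penalties, compare Luo, Pang and Ralph (1996), Chapter 2.

**PROPOSITION 1** *Let $(\hat x,\hat y)$ be a local solution of (1) around which $S$ has an $\alpha$-Hölder localization, and let $\widetilde M$ be calm at $(0,\hat x)$. Then*

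(a) *$\hat x$ is a local minimizer of $\theta+R\,(d_\Xi\circ s)^\alpha$ on $\omega$ for all large $R$;*

(b) *$M$ is calm of order $\alpha^2$ at $(0,0,\hat x,\hat y)$.*

*Proof.* Put $A:=\widetilde M(0)$. Calmness gives $d_A(x)\le L\,d_\Xi(s(x))$ for $x\in\omega$ near $\hat x$. Since $\theta$ is $\alpha$-Hölder, comparing $x$ with a nearest point of $A$ proves (a).

Now let $(x,s(x))\in M(p)$ be near $(\hat x,\hat y)$, with $p=(p_1,p_2)$ small. Then $x-p_1\in\omega$ and $d_\Xi(s(x-p_1))=O(\|p\|^\alpha)$. So there is $x'\in A$ with $\|x-x'\|=O(\|p\|^\alpha)$. It follows that $\|s(x)-s(x')\|=O(\|p\|^{\alpha^2})$, which proves (b). ∎

In this generality the order $\alpha^2$ is best possible. Take

$$s(x)=\big((x_1^+)^\alpha,\ x_2,\ (x_2^+)^\alpha\big),\qquad \omega=\{x_1=0\},\qquad \Xi=\{y_1=y_2\}.$$

The map $\widetilde M(q)=\{(0,q_2-q_1)\}$ is calm, and $M(0)$ consists of the origin. The control $(t,t^\alpha)$ has distance $t$ from $\omega$. Its state belongs to $\Xi$ and has last component $t^{\alpha^2}$.

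The next theorem shows that (A) and (B) fail at the threshold, and that the power in Proposition 1(a) cannot be raised there.

**THEOREM 3** *For every $r\ge1$ there is an MPEC (1), (2) with polynomial $f$ and $F$, polyhedral $\omega$ and $\Xi$, and a unique solution $(\hat x,\hat y)$, such that:*

(i) *(H1) and (H2) hold, and the degeneracy order is $r$;*

(ii) *$S$ is single-valued and locally Hölder continuous with exponent $r/(r+1)$;*

(iii) *$\widetilde M$ is calm at $(0,\hat x)$, but $M$ is not calm at $(0,0,\hat x,\hat y)$;*

(iv) *for every $R>0$ and every $\beta>r/(r+1)$, the point $\hat x$ fails to be a local minimizer of $\theta+R\,(d_\Xi\circ S)^\beta$ on $\omega$.*

*Proof.* We use the notation of Step 5 above. The polynomial

$$K(t):=Q(D_+(t))+D(t)-D_+(t)$$

equals $\Phi(D(t))$ for $t\ge0$. Take controls $x=(t,X,X_0)\in\mathbb R\times\mathbb S^r\times\mathbb S^r$ and states $y=(Y,Y_0)\in\mathbb S^r\times\mathbb S^r$. Define

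$$
\begin{aligned}
F(x,y)&:=\big(Q(Y)-K(t)-X,\ Y_0-X_0\big), &\Gamma&:=\mathbb S^r_+\times\mathbb S^r,\\
\omega&:=\{x\mid t\ge0,\ X=X_0\}, &\Xi&:=\{y\mid Y_0=0\},\\
f(x,y)&:=t^{r+1}-\langle H,Y-D_+(t)\rangle .
\end{aligned}
$$

Then $S(x)=(S_r(K(t)+X),X_0)$. At feasible points we have $X=X_0=0$, hence $Y=D_+(t)$ and $f=t^{r+1}$. The origin is therefore the unique solution. Statement (i) is immediate, and (ii) follows from Theorem 2.

For $q=(q_1,q_0)$ we have $\widetilde M(q)=\{(t,q_0,q_0)\mid t\ge0\}$, so $\widetilde M$ is calm.

The controls $x_t:=(t,X_t,X_t)$ belong to $\omega$ and tend to zero as $t\downarrow0$. By (15) and (16),

$$\theta(x_t)=-\tfrac14t^r+O(t^{r+1}),\qquad d_\Xi(S(x_t))=O(t^{r+1}).\tag{17}$$

This proves (iv).

Suppose that $M$ were calm. Then $(x_t,S(x_t))$ would lie within $O(t^{r+1})$ of a feasible point. Since $f$ is locally Lipschitz and nonnegative on the feasible set, we would get $\theta(x_t)\ge-O(t^{r+1})$. This contradicts (17). ∎

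It remains to consider (C). For Hölder localizations, Outrata and Červinka (2009), Remark 1, suggest adding the qualification condition

$$\partial^\infty\theta(\hat x)\cap(-N_A(\hat x))=\{0\},\qquad A=\widetilde M(0),\tag{18}$$

where $\partial^\infty$ denotes the singular subdifferential. The following example shows that (18) does not suffice.

**EXAMPLE 1** Let $0<\alpha<1$ and

$$F(x,y):=|y|^{1/\alpha}-|x_1|^{1/\alpha}-x_2,\qquad \Gamma:=\mathbb R_+,\qquad \omega:=\mathbb R\times\{0\}.$$

The function $F$ is continuously differentiable and $\nabla_xF$ is surjective. The solution map

$$S(x)=\big((x_2+|x_1|^{1/\alpha})^+\big)^\alpha$$

is locally $\alpha$-Hölder and equals $|x_1|$ on $\omega$.

The diffeomorphism $(x_1,x_2,y)\mapsto(x_1,x_2+|x_1|^{1/\alpha},y)$ has the identity as its Jacobian at the origin. It maps $\operatorname{Gph}S$ onto a set invariant under translations in the first coordinate. Hence every vector in the range of $D^*S(0,0)$ has first component zero, as does every vector in $N_\omega(0)$. Neither (3) nor its variant in (C) can therefore hold for a smooth $f$ with $\partial f/\partial x_1\ne0$ at the origin.

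(a) Take $\Xi=\mathbb R_-$ and $f=x_1$. Then $\widetilde M(q)=\{x\in\omega\mid |x_1|\le q\}$ is calm, and the origin is the only feasible point. Condition (18) holds because $\theta$ is linear. Nevertheless, both conditions in (C) fail.

(b) Take $\Xi=\mathbb R$ and $f=2y-x_1$. The origin is again the unique solution, and both conditions in (C) fail. Moreover, no multiplier $b$ satisfies

$$0\in\nabla_xf(0,0)-\nabla_xF(0,0)^\top b+N_\omega(0).$$

This relation is part of the conclusion of Theorem 3 in Outrata and Červinka (2009), proved there under SRC.

For $\alpha=1/2$ the function $F$ is quadratic, so (H1) and (H2) hold with $r=1$. Together with Theorem 1, this settles the polyhedral case under (H2): a Hölder localization guarantees these optimality conditions exactly when its exponent exceeds $1/2$.

## Conclusion

Under (H1) and (H2), the Hölder form of the ImP-hypothesis has the sharp threshold $r/(r+1)$. Above it, the hypothesis is equivalent to strong regularity. At the threshold it admits monotone equilibria with polynomial data for which the two calmness conditions differ and the distance penalty is not exact. Since the threshold tends to $1$ with $r$, no fixed exponent below $1$ preserves these two results for semidefinite equilibria of all orders.

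For polyhedral equilibria, the threshold $1/2$ also governs the optimality conditions. Whether they remain valid for $r\ge2$ and $1/2<\alpha\le r/(r+1)$ is left open.
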